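# Candidate Sets for Minimum Cycle Bases: Smaller and Universal

Claude

*Autonomous unpublished manuscript*

Algorithms for minimum cycle bases search Horton's set of O(nm) candidate cycles, where the weighted graph has n vertices and m edges. This set is *universal*: however the edges are labelled by elements of a group, it contains a lightest circuit whose label is not the identity. We ask how small a universal set can be.

We show that O(n√(nm)) circuits suffice, which saves a factor of √(m/n). If k roots are enough, for example because they form a feedback vertex set, then m + 2k√(nm) circuits suffice. They are found deterministically in time O(km log n) without linear algebra. This gives a deterministic O(m^ω + (nm)^{3/2}) algorithm for undirected minimum cycle bases.

We also give lower bounds, all of which use non-commutative labels. For every k and every average degree d, the size bound is tight up to a factor O(⌈log_d k⌉) on graphs that are sufficiently large in terms of k and d. For m = O(n) and k = n it is tight up to a polylogarithmic factor. The case of dense graphs with k = n remains open.

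Categories and Subject Descriptors: G.2.2 [Discrete Mathematics]: Graph Theory

Additional Key Words and Phrases: minimum cycle basis, candidate set, group-labelled graph

## 1. INTRODUCTION

Let G = (V, E) be a connected simple graph with n vertices, m ≥ n edges and non-negative edge weights w. A *circuit* is a connected subgraph in which all degrees are two. Over any field, the signed incidence vectors of the circuits span a space of dimension N = m − n + 1. A basis of circuits of least total weight is a *minimum cycle basis* (MCB). The field F₂ gives the undirected problem and Q gives the directed one.

Horton [1987] showed that the fundamental circuits of n shortest path trees include an MCB. Mehlhorn and Michail [2009] showed that trees rooted in a feedback vertex set suffice. They extract the basis by repeatedly labelling these trees and scanning the candidates, and they ask for an asymptotically smaller candidate set.

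Mere existence is not the issue, since an MCB is itself a candidate set. Horton's set is useful because it is cheap to construct and serves all fields at once. In fact the labelling method does not even need labels to commute. This suggests a precise question: *how many candidates are needed if labels may come from any group?*

A *labelling* assigns a group element ψ(u,v) to each oriented edge, with ψ(v,u) = ψ(u,v)⁻¹. A circuit is *nontrivial* if the product of the labels around it is not the identity. Odd circuits and non-contractible circuits on a surface are examples. In the next two definitions we consider all labellings, in all groups, that have a nontrivial circuit.

- A set of circuits is *universal* if for each labelling it contains a lightest nontrivial circuit.
- A set Z ⊆ V is a *root set* if for each labelling it meets some lightest nontrivial circuit.

Every feedback vertex set is a root set, and so is V.

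*Our results.* Given a root set Z, we construct a universal set of at most m + 2|Z|√(nm) circuits in time O(|Z|m log n). It contains an MCB over every field. For Z = V its size is O(n√(nm)), which answers the question of Mehlhorn and Michail whenever m/n is unbounded.

As a consequence, an undirected MCB can be computed deterministically in time O(m^ω + (nm)^{3/2}). The best published deterministic bound known to us is O(m²n/log n). Ours is smaller once m/n grows faster than log² n.

We prove three lower bounds on the size of universal sets.

1. For every ε > 0, the bound |Z|√(nm) cannot be improved by more than O((m/n)^ε) on certain graphs with m/n = n^{Ω(1)} and |Z| = Θ(m/n).
2. For all k ≥ 2 and d ≥ 3, some graphs with m = Θ(dn) and a root set of size k need Ω(m + k√(nm)/⌈log_d k⌉) circuits. This is tight up to a constant when k ≤ d^{O(1)}. Here n is at least exponential in k.
3. Some unweighted graphs with m ≤ 3n need Ω(n²/log¹⁹ n) circuits.

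The root sets in the first two results are not feedback vertex sets. None of the three restricts a method that works for only one field.

Section 2 contains preliminaries and earlier work. Section 3 constructs the smaller collection, and Section 4 uses it to compute cycle bases. The lower bounds are in Section 5 and open problems are in Section 6.

## 2. PRELIMINARIES AND RELATED WORK

Fix a spanning tree. The fundamental group π₁(G) is the free group on the non-tree edges. A circuit defines an element of it up to conjugation and inversion.

**Lemma 2.1.** *Let A be universal. For every t, each circuit of weight at most t lies in the normal subgroup of π₁(G) generated by the members of A of weight at most t. Moreover, A contains an MCB over every field.*

*Proof.* Label each non-tree edge by its image in the quotient by this normal subgroup, and each tree edge by the identity. All members of A of weight at most t are trivial. By universality, so are all circuits of weight at most t.

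Passing to incidence vectors, every circuit is an integer combination of members of A that are no heavier. Hence the greedy algorithm, run on all circuits with ties broken in favour of A, selects only members of A. ∎

For z ∈ Z let T_z be a shortest path tree rooted at z. A *pair* (z,e) consists of z and an edge e = uv outside T_z. It represents the unique circuit C[z,e] in T_z + e. Its *key* is dist(z,u) + w(e) + dist(z,v), which is at least the weight of C[z,e].

Given a labelling, let ℓ_z(v) be the product of the labels on the tree path from z to v. Then C[z,e] is trivial if and only if

ℓ_z(u) ψ(u,v) = ℓ_z(v).  (1)

In that case we also call the pair trivial.

**Lemma 2.2.** *If a nontrivial circuit C passes through z, then some nontrivial pair (z,e) has key at most w(C).*

*Proof.* If (1) held for all edges of C, the product around C would telescope to the identity. So it fails for some edge e = uv of C, and e is not a tree edge. The rest of C consists of paths from z to u and to v. Thus the key is at most w(C). ∎

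### 2.1 Previous work

Amaldi et al. [2009] reduced Horton's set to its isometric circuits. This does not improve the worst case for dense graphs, since all Θ(n³) triangles of the unweighted complete graph are isometric. They also gave an O(m^ω) Monte Carlo algorithm for the MCB; see also Rathod [2021]. We do not improve on these randomized algorithms. The deterministic O(m²n/log n) bound is due to Amaldi, Iuliano and Rizzi [2010].

Lemma 2.2 is known. It goes back to Thomassen [1990] and appears for group labellings in Iwata and Yamaguchi [2019].

The count in Section 3 is the one by which Sós, Erdős and Brown [1973] find a double pyramid in a triple system with cn^{5/2} triples. Comparing two roots within a small block is in the spirit of Fredman [1976].

The planar argument in Lemma 5.2 is that of Gromov's graphical small cancellation theory [Ollivier 2006]. The use of field norms in extremal graph constructions is familiar from Kollár, Rónyai and Szabó [1996]. Completing a partial cover goes back to Hall [1949]. Section 5.3 is modelled on random groups and complexes below density one-half [Ollivier 2005; Babson et al. 2011; Duchin et al. 2014]. In particular, it borrows Ollivier's ordering of faces by multiplicity.

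## 3. A PRUNED COLLECTION

Split the root set Z into blocks of g = ⌈√(m/n)⌉ roots, the last one possibly smaller. Each block Y is treated separately, as shown in Figure 1. For distinct y, z ∈ Y, the graph F_{yz} = F_{zy} on V consists of the edges e for which both (y,e) and (z,e) have been kept so far.

```
input : a block Y and the trees T_z, z in Y.
output: the kept pairs.

Start with all graphs F_yz empty.
for each pair (z,e), z in Y, e = uv, by non-decreasing key do
    if some kept pair (y,e) has u and v connected in F_yz then
        discard (z,e)
    else
        add e to F_yz for every kept pair (y,e)
        keep (z,e)
```
*Fig. 1. Pruning one block.*

**Lemma 3.1.** *For every labelling, the first nontrivial pair of a block, if there is one, is kept.*

*Proof.* Let this pair be (z,uv), and suppose it is discarded because of y. All pairs kept up to that moment are trivial.

Put δ(x) = ℓ_z(x)ℓ_y(x)⁻¹. For an edge xx′ of F_{yz}, equation (1) holds for both roots, so

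δ(x′) = ℓ_z(x) ψ(x,x′) ψ(x,x′)⁻¹ ℓ_y(x)⁻¹ = δ(x).

Since u and v are connected in F_{yz}, we get δ(u) = δ(v). The pair (y,uv) is trivial, and therefore

ℓ_z(u)ψ(u,v) = δ(u)ℓ_y(u)ψ(u,v) = δ(v)ℓ_y(v) = ℓ_z(v).

Thus (z,uv) is trivial, a contradiction. ∎

**Lemma 3.2.** *At most m + |Y|√(nm) pairs of a block Y are kept.*

*Proof.* An edge enters F_{yz} only if its endpoints are not yet connected there. So each F_{yz} is a forest. Let c_e be the final number of kept pairs with edge e. Summing over ordered pairs of distinct roots gives

Σ_e c_e(c_e − 1) ≤ |Y|²n.

Let c′_e = max(c_e − 1, 0). Then c′_e² ≤ c_e(c_e − 1), and Cauchy–Schwarz gives

Σ_e c_e ≤ m + Σ_e c′_e ≤ m + √(m|Y|²n). ∎

**Theorem 3.3.** *Given a root set Z, a universal set of at most m + 2|Z|√(nm) circuits, represented as pairs, can be computed deterministically in time O(|Z|m log n).*

*Proof.* We output the kept pairs of all blocks. Fix a labelling and a lightest nontrivial circuit C through some z ∈ Z. By Lemmas 2.2 and 3.1, the block of z keeps a nontrivial pair of key at most w(C). Its circuit is a lightest nontrivial one.

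There are at most 1 + |Z|/g blocks, and m/g ≤ √(nm). The size bound now follows from Lemma 3.2.

Computing the trees and sorting the pairs takes time O(|Z|m log n). We store each F_{yz} in a union-find structure. Since g ≤ 2√(m/n), initializing these structures costs O(g²n) = O(m) per block, and Lemma 3.2 gives Σ c_e ≤ 3m. A pair (z,e) causes O(1 + c_e) operations. A block therefore needs O(|Y|m) operations, each of cost O(log n). ∎

## 4. COMPUTING CYCLE BASES

The pruning never looks at labels, so it is done only once. Given a labelling, we compute all ℓ_z(v) by traversing the trees. We then test (1) for each kept pair and return the circuit of a nontrivial pair of least key. As n ≤ √(nm), this proves the following.

**Corollary 4.1.** *After the preprocessing of Theorem 3.3, a lightest nontrivial circuit for any labelling can be found in O(m + |Z|√(nm)) steps, counting group operations and equality tests as single steps.*

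For Z = V this is O(n√(nm)) group operations, where a scan of Horton's set uses O(nm).

We now use the scheme of de Pina [1995] as implemented by Kavitha et al. [2004]. It produces N support vectors S_i over F₂, one at a time. After each it must be given a lightest cycle C_i with ⟨C_i,S_i⟩ = 1. The cycles C_i then form an MCB. All other work is deterministic and takes time O(m^ω), where ω > 2 is any feasible exponent for matrix multiplication over F₂.

A support vector is a labelling in the group of order two, and C_i can be taken to be a circuit. So N applications of Corollary 4.1 supply the cycles.

**Theorem 4.2.** *Given a root set Z, an MCB of an undirected graph with non-negative weights can be computed deterministically in time O(m^ω + |Z|m√(nm)). In particular, time O(m^ω + (nm)^{3/2}) always suffices.*

## 5. LOWER BOUNDS

By Lemma 2.1 we must bound from below the number of normal generators of a subgroup. We do this by topology.

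A *complex* X is a connected graph X¹ with discs attached along some circuits. A *spherical diagram* is a finite cell decomposition of the 2-sphere with a map to X that takes open cells homeomorphically onto open cells. It is *reduced* if the faces on the two sides of each edge have different images. Because our discs are attached along circuits, this agrees with the usual definition. A complex without a reduced spherical diagram has π₂(X) = 0 [Gersten 1987].

**Lemma 5.1.** *Let X be a complex without a reduced spherical diagram, with G ⊆ X¹. Suppose that all circuits of G of weight at most t are contractible in X. If s of them bound discs whose integer 2-chains are linearly independent, then every universal set A of G has at least s members.*

*Proof.* Let K be the kernel of π₁(X¹) → π₁(X). Since π₂(X) = 0, the exact sequence of the pair identifies K with π₂(X,X¹). The Hurewicz map then gives a homomorphism a from K to the group of 2-chains. It is invariant under conjugation by π₁(X¹), and it sends the boundary of a disc to the chain of that disc.

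By Lemma 2.1, the s independent chains lie in the span of the chains a(C) with C ∈ A and w(C) ≤ t. ∎

### 5.1 Roots over a graph of large girth

Fix integers r ≥ 0 and P ≥ r + 1, a graph Γ of girth at least 6P, and a set Z₀. For each z ∈ Z₀, let h_z : V(Γ) → {0, …, r+1} be a *height function*, meaning that it changes by at most one along each edge. Let Γ_z be the subgraph induced by the vertices of height at most r. Call (z,e) *tight* if e is the middle edge of a path whose heights under h_z are 0, 1, …, r, r, …, 1, 0.

We build a weighted graph G as follows.

- The edges of Γ have weight 1.
- Each z ∈ Z₀ is a new vertex, joined by edges of weight r + 1 to the vertices with h_z = 0.
- A further vertex, the *hub*, is joined to all others by edges of weight 2r + 2.

**Lemma 5.2.** *The hub and Z₀ form a root set of G. If no path with more than P edges lies in two different graphs Γ_z, then every universal set has at least as many members as there are tight pairs.*

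*Proof.* The star at the hub is a spanning tree whose fundamental circuits weigh at most 5r + 5. If any circuit is nontrivial, so is one of these. Circuits inside Γ weigh at least 6r + 6. This proves the first claim.

Form X from G by joining each z ∈ Z₀ to all vertices of Γ_z and filling the triangle zuv for each edge uv of Γ_z.

Let t = 4r + 3. A circuit of G of weight at most t avoids the hub and contains exactly one z ∈ Z₀. The rest of it is a path of at most 2r + 1 edges between vertices of height 0, and so lies in Γ_z. The circuit therefore bounds a fan of triangles. Each tight pair (z,e) yields such a fan, in which e is the only edge of Γ with both ends at height r. Each of these fans thus has a triangle that belongs to no other, and they are linearly independent.

It remains to exclude a reduced spherical diagram. Suppose there is one. Each triangle has exactly one corner mapped to Z₀. Merge the triangles around each such corner into a polygon, and colour the polygon by the image z of the corner. Reducedness has two consequences.

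- The boundary of a polygon maps to a closed walk in Γ_z without backtracking, so it has at least 6P edges.
- The two sides of each remaining edge have different colours. In particular, no vertex has degree one.

A chain of edges joined at vertices of degree two maps to a walk without backtracking in two different graphs Γ_z. By the girth and the hypothesis, it has at most P edges. So not all degrees are two, and we may suppress the vertices of degree two. The result is a plane graph with all degrees at least three and all faces of length at least six. This contradicts Euler's formula, and Lemma 5.1 applies. ∎

### 5.2 The dependence on the density

Our first construction is algebraic and has polynomial size.

**Theorem 5.3.** *For every ε > 0 there are c > 0 and infinitely many weighted graphs with m/n ≥ n^c and a root set Z of size Θ(m/n), in which every universal set has Ω(|Z|√(nm)·(m/n)^{−ε}) members.*

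*Proof.* Fix an integer j ≥ 1/(2ε). Let p be a large prime, q = p^j and d = q². Let Z₀ = F_q². For each of the d lines L given by y = ax + b, define

f_L(x,y) = ∏_{i=0}^{j−1} (y − ax − b)^{p^i}.

This is the norm of y − ax − b. It takes values in F_p and vanishes exactly on L.

Let W be the F_p-span of the functions f_L and the constant 1. These all lie in the F_q-span of the 3^j products ∏ u_i^{p^i} with u_i ∈ {1,x,y}. Rank does not change under field extension, so |W| ≤ p^{3^j}.

Let Π be the incidence graph of the points and non-vertical lines of the affine plane of order d. It is bipartite and d-regular, and it has 2d² vertices and girth at least six. Colour its edges properly, using the d lines L as colours.

The graph Γ has vertex set V(Π) × W. For each edge uv of colour L, with u on the point side, and each f ∈ W, join (u,f) to (v, f + f_L). Then Γ covers Π, so its girth is at least six.

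Take r = 0 and P = 1. Put h_z(u,f) = 0 if f(z) = 0, and h_z(u,f) = 1 otherwise. The edge just described lies in Γ_z exactly when f(z) = 0 and z ∈ L. Two points lie on at most one line. Hence the edges common to two graphs Γ_z all have the same colour and form a matching, so Lemma 5.2 applies.

Each line has q points, and a fraction 1/p of the functions in W vanishes at a given point. So there are |E(Γ)|q/p tight pairs. We have m = Θ(dn), |Z| = d + 1 and n = O(d²p^{3^j}). The number of tight pairs is thus Θ(|Z|√(nm)/p), and p ≤ d^ε. ∎

The second construction allows any number of roots and any density.

**Theorem 5.4.** *For all integers k ≥ 2 and d ≥ 3 there are arbitrarily large weighted graphs with m = Θ(dn) and a root set of size k, in which every universal set has Ω(m + k√(nm)/⌈log_d k⌉) members. The implied constants are absolute.*

*Proof.* Let |Z₀| = k − 1, and put

Δ = d − 1,  r = ⌈log_Δ k⌉ − 1,  θ = 1/(2(r+1)√Δ).

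Let P be large in terms of k and d. Let Π be a d-regular graph of girth at least 6P [Erdős and Sachs 1963].

*One root.* We define a random cover Q of Π. The fibre over v has a vertex (v,x) of height dist(v,x) for each x within distance r of v. It also has Δ^r *spare* vertices of height r + 1. Its size b satisfies 2Δ^r ≤ b ≤ 4Δ^r.

Over an edge uv, join (u,x) to (v,x) whenever both exist. This leaves Δ^r non-spare vertices on each side, all of height r, which we call the *rims*. Complete the matching independently for each edge of Π:

- With probability θ, match the two rims by a uniformly random bijection, and match spares to spares. Edges between rims are called *jumps*.
- Otherwise, match each rim to the spares on the other side.

Heights change by at most one along edges. Every jump is the middle edge of a path with heights 0, …, r, r, …, 0.

Fix a path with P edges in Π and a vertex over its start. We bound the probability σ that the lift avoids spare vertices. Such a lift has at most 2r consecutive edges that are not jumps, and the position of its first jump is determined by its start.

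A jump lands at a vertex (v,x), where x is uniform among Δ^r possibilities, independently of the earlier edges. Until the next jump the height falls j times and then rises j times, for some 0 ≤ j ≤ r. This requires the shortest path from v to x to begin with the next j edges of our path. So a *segment*, made of a jump and the 2j edges before the next jump, has conditional probability at most

θΔ^{−j} = Δ^{−(2j+1)/2} / (2(r+1)).

Segments cover all but at most 4r + 1 edges, so their number i exceeds P/(2r+1) − 2. Their lengths can be chosen in at most (r+1)^i ways. Summing over i gives

σ ≤ σ₀ := 8 · Δ^{−(P−4r−1)/2} · 2^{−P/(2r+1)}.

In particular, Δ^P σ₀² tends to zero as P grows.

*All roots.* Take independent copies Q_z for z ∈ Z₀. Let Γ be their fibre product over Π. A vertex of Γ is a tuple of vertices, one from each Q_z, over a common vertex of Π, and edges of Π are lifted coordinatewise. Then Γ covers Π and every Q_z. Let h_z be the height of coordinate z, and let m₀ = |E(Γ)|.

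The number T of tight pairs has expectation at least μ = (k−1)m₀θ/4. Let B be the number of paths with P edges that lie in two different graphs Γ_z. By independence, its expectation is at most k²m₀Δ^P σ₀².

Deleting an edge destroys at most K = k(2r+1)Δ^{2r} tight pairs. For large P the expectation of T − 2KB is at least μ/2. Fix an outcome with T − 2KB ≥ μ/2. Since T ≤ km₀, it has B ≤ m₀/2. Delete an edge from each of the B paths. At least μ/2 tight pairs remain, and Lemma 5.2 applies.

In G, the number of edges between Z₀ and Γ is (k−1)|V(Γ)|/b ≤ Δ|V(Γ)|. Hence n = Θ(|V(Γ)|), m = Θ(dn) and μ = Ω(k√(nm)/(r+1)), where r + 1 = O(⌈log_d k⌉). Finally, a universal set contains a basis, and so it has at least N ≥ m₀/2 = Ω(m) members. ∎

### 5.3 Sparse graphs

So far the number of roots was small compared with n. We now show that on sparse graphs even the full Horton set is close to optimal. All weights are 1. For a subgraph H, let e(H) be its number of edges and β(H) the dimension of its cycle space.

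We use a consequence of the planar separator theorem [Lipton and Tarjan 1980]. There is a constant c₀ such that, for every R ≥ 1, removing at most c₀f/√R suitable vertices from a planar graph with f vertices leaves components with at most R vertices.

**Lemma 5.5.** *Let λ ≥ 2 and R > (2c₀λ)² be integers, and let t = 2λ − 1. Suppose that e(H) ≥ λβ(H) for every subgraph H of G with β(H) ≤ R. Let 𝓕 be a maximal family of circuits of length at most t in which any R or fewer members are independent over F₂. Then every universal set has at least |𝓕| members.*

*Proof.* Attach a disc along each member of 𝓕 to obtain X. We check the hypotheses of Lemma 5.1. A subgraph with β ≥ i contains one with β = i. So for i ≤ R it has at least λi edges. In particular, any i ≤ R members of 𝓕 cover at least λi edges.

*Short circuits are contractible.* Let C ∉ 𝓕 have length at most t. There is a minimal dependent set {C, C₁, …, C_j} with all C_i ∈ 𝓕 and j < R. Its union J is connected, and each edge of J is covered at least twice. Thus

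e(J) ≤ t(j+1)/2 < λ(j+1),  (2)

and so β(J) = j.

Any i ≥ 1 of the circuits C₁, …, C_j cover more than ti/2 edges, so some edge lies in exactly one of them. We can therefore collapse their discs one at a time, each through an edge that lies on no other remaining disc. This leaves a connected graph with β = 0. Hence J with these j discs is contractible, and C is contractible in X.

*There is no reduced spherical diagram.* Suppose there is one, and let D be a set of at most R of its faces. Call an edge *exposed* if exactly one of its sides is in D. We claim that at least |D| edges are exposed.

Let the distinct images of the faces in D be C₁, …, C_j, with multiplicities μ₁ ≥ … ≥ μ_j. Let ν_i count the edges of C_i that lie in no earlier circuit of this list. An edge with both sides in D separates faces with different images. Charge it to the face whose image comes later. A face with image C_i is charged at most |C_i| − ν_i times. The number of exposed edges is therefore at least

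Σ_i μ_i(2ν_i − |C_i|).

The first i of the terms in parentheses sum to at least 2λi − ti = i. As the μ_i are non-increasing, summation by parts proves the claim.

Let the diagram have f faces. Apply the separator theorem to its dual graph, and let Y be the set of removed faces. Each exposed edge of a remaining component borders a face of Y. The claim gives f − |Y| ≤ t|Y|. Hence f ≤ 2λc₀f/√R < f, a contradiction. ∎

**Theorem 5.6.** *For all large n there is a connected unweighted graph with n vertices and at most 3n edges in which every universal set has Ω(n²/log¹⁹ n) members.*

*Proof.* Put t = 2λ − 1, R = ⌊(2c₀λ)²⌋ + 1 and M = λR + t. Choose the largest integer λ with 5M³2^λ ≤ n. Then λ = Θ(log n) and 2^λ = Ω(n/log⁹ n).

Take a random graph with edge probability 2/n. Call a circuit C of length t *bad* if it is properly contained in a connected subgraph J of minimum degree at least two with

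e(J) ≤ M and e(J) − t ≤ λ(β(J) − 1).  (3)

Otherwise call it *good*.

Such a J arises from C by adding i = β(J) − 1 ≥ 1 ears. An ear starts at an existing vertex and runs through new vertices until it meets a vertex seen before. Its start, length and end can be chosen in at most M³ ways. If the ears have a ≤ λi edges in total, they have a − i new vertices. Given that C is present, the expected number of extensions of one such shape is at most n^{a−i}(2/n)^a. So C is bad with probability at most

Σ_{i≥1} (M³2^λ/n)^i ≤ 1/4.

The expected number of circuits of length t is (1 − o(1))2^t/(2t). There are never more than n^t of them, and the graph has more than 2n edges with probability e^{−Ω(n)}. Hence some outcome has at most 2n edges and at least 2^t/(4t) good circuits.

Call a connected subgraph H of minimum degree at least two *dense* if β(H) ≤ R and e(H) < λβ(H). A good circuit C shares no edge with a dense H. Indeed, otherwise J = C ∪ H would properly contain C and satisfy (3). If C ⊆ H this follows from t ≥ λ, and if not it follows from β(J) ≥ β(H) + 1.

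Delete all edges of all dense subgraphs, and connect the components by at most n − 1 bridges. All good circuits survive. The hypothesis of Lemma 5.5 now holds, because any subgraph violating it contains a dense one.

Finally, every good circuit C lies in 𝓕. Otherwise the union J in (2) would have β(J) = j ≥ 2, e(J) ≤ λR and e(J) − t ≤ t(j−1)/2, and C would be bad. Hence |𝓕| ≥ 2^t/(4t) = Ω(n²/log¹⁹ n). ∎

## 6. CONCLUSIONS AND OPEN PROBLEMS

Any √(m/n) shortest path trees together contribute only O(m) useful candidates, and union-find is enough to discard the rest. The resulting set is valid for all labellings at once. In that generality the square-root saving is best possible in the senses of Theorems 5.3 and 5.4, and on sparse graphs at most a polylogarithmic factor can be saved in the worst case.

We do not know the right bound in terms of n alone. It lies between n²/log¹⁹ n and n^{5/2}. Without the hub, the graphs of Theorem 5.3 have no 4-cycle in any neighbourhood, but they have far fewer roots than vertices. A balanced version leads to the problem of counting triangles in K_{1,2,2}-free graphs [Calbet and Goenka 2025; Goenka 2026].

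Two further questions remain. Is the bound of Theorem 3.3 tight when Z must be a feedback vertex set? And can commutativity be exploited, in time near O(nm), to prune Horton's set polynomially on sparse graphs? Theorem 5.6 shows that no argument valid in all groups can do so.
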